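# Beyond monotonization: One asymptotically optimal predictor for randomly oriented targets in high-dimensional learning

Claude

*Autonomous unpublished manuscript*

## 1 Motivation and summary of contributions

When the sample size is comparable to the dimension, the risk of many prediction procedures rises and falls as data are added. Patil, Kuchibhotla, Wei and Rinaldo [1] showed that subsampling and cross-validation replace the asymptotic risk profile of a generic procedure by its largest monotone minorant; see [2] for exact monotonicity in classification. The resulting profile still depends on the starting procedure. Optimal profiles are known for specified models: linear models [3, 4], generalized linear and multi-index models [5, 6], and deep random networks with Gaussian inputs [7, 8]. This leaves a question about where the model-agnostic program ends: *without knowing the feature distribution or the form of the target, can one procedure match the monotonized risk of every other procedure?*

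We show that it can when the target is randomly oriented, which is the nonlinear analogue of the random-effects hypothesis of [4]. We assume that:

- the features have a fixed norm, and their effective dimension is at least proportional to the sample size;
- the target has a bounded fourth moment;
- either the target is concentrated on low degrees (for example, it is Lipschitz), or the features contain a fixed, arbitrarily small isotropic jitter.

In the first case the feature distribution is otherwise arbitrary. In the second case the target needs no smoothness at all.

Section 2 shows that every such problem is approximated by one of finitely many models built from Gaussian fields. The list of models depends on neither the dimension nor the feature distribution. Section 3 applies the wrapper of [1] to a fixed Bayesian mixture of these models. For classification and for regression with Gaussian noise, the result is asymptotically monotone and no worse than any procedure, including one that is told the feature distribution and the target up to its orientation. The results are asymptotic, with no rates and no claim of computational efficiency. Section 4 contains the proofs.

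## 2 General Gaussian equivalence and model reduction

We begin with an approximation theorem that involves no learning algorithm. Let $S$ be the sphere of radius $\sqrt p$ in $\mathbb R^p$. Norms of functions on $S$ refer to the uniform probability measure and are $L^2$ norms unless marked. Let $H_k$ be the space of spherical harmonics of degree $k$, and let $f^{>K}$ be the projection of $f$ on the degrees above $K$.

The features $X_1,\dots,X_n$ are i.i.d. from a distribution $P_X$ on $S$. Put
$$\Sigma:=\mathbb E[XX^\top],\qquad p_{\rm eff}:=(\operatorname{tr}\Sigma)^2/\operatorname{tr}(\Sigma^2)\leqslant p.$$
The target is $x\mapsto\eta(Ux)$, where $\eta:S\to\mathbb R^d$ is measurable and $U$ is Haar distributed on $SO(p)$, independently of the features.

Fix $d$, constants $\alpha,B<\infty$, and one of the following two conditions, together with its parameter.

**(a) Stable target.** For a fixed sequence $\delta_K\to0$, we have $\|\eta^{>K}\|\leqslant\delta_K$ for all $K\leqslant p$.

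**(b) Jittered features.** For a fixed $\beta\in(0,\pi/2]$, we have $X=X^\circ\cos\beta+W\sin\beta$. Here $X^\circ$ has any law on $S$ and, given $X^\circ$, the vector $W$ is uniform on $S\cap(X^\circ)^\perp$.

Call $(p,n,P_X,\eta)$ *admissible* if $n\leqslant\alpha p_{\rm eff}$, $\|\eta\|_{L^4}\leqslant B$, and the chosen condition holds.

A *field model* consists of degrees $k_1,\dots,k_m\in\{1,2,\dots,\infty\}$ and a link $g:\mathbb R^m\to\mathbb R^d$. It assigns to observation $i$ the value $g(Z_i)$. Given the features, the vectors $(Z_{ia})_{i\leqslant n}$, for $a\leqslant m$, are independent centered Gaussian vectors with
$$\mathbb E[Z_{ia}Z_{ja}]=G_{ij}^{k_a},\qquad G_{ij}:=\langle X_i,X_j\rangle/p.$$
Degree $\infty$ means identity covariance, that is, fresh noise for each observation. Each $Z_i$ is standard Gaussian in $\mathbb R^m$. For each $m$, fix a countable set of bounded Lipschitz links that is dense in Gaussian $L^2$. Enumerate the resulting models, over all $m$ and all degrees, as $\mathcal M_1,\mathcal M_2,\dots$.

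Let $W_2$ be the quadratic Wasserstein distance between the conditional laws of $(\eta(UX_i))_{i\leqslant n}$ and $(g(Z_i))_{i\leqslant n}$ given the features. Define $\mathcal W(\eta,\mathcal M):=(\mathbb E[W_2^2]/n)^{1/2}$.

**Theorem 1.** *For every $\varepsilon>0$ there is an integer $J$, depending only on $\varepsilon$ and the fixed parameters, with the following property. For every $p\geqslant J$ and every $\eta$, there is $j\leqslant J$ such that*
$$\mathcal W(\eta,\mathcal M_j)\leqslant\varepsilon$$
*for all $n$ and $P_X$ that make $(p,n,P_X,\eta)$ admissible.*

**Remarks:** (1) Condition (a) holds for uniformly Lipschitz targets, since $\|\nabla\eta\|^2\geqslant K\|\eta^{>K}\|^2$. It allows features with discrete, dependent or clustered coordinates. Under (b), the target is evaluated at the jittered features, so it is not smoothed. The uniform distribution satisfies (b).

(2) Fields of degree one are linear indices. Suppose the features satisfy the $L_4$–$L_2$ equivalence $\mathbb E\langle v,X\rangle^4\leqslant\kappa(v^\top\Sigma v)^2$ used in [1]. Then $\mathbb E\sum_{i\ne j}G_{ij}^4\leqslant\kappa^2\alpha^2$. Since $\|C^{1/2}-I\|_F\leqslant\|C-I\|_F$ for any covariance $C$, all higher-degree fields can be replaced by noise as $n\to\infty$, leaving a multi-index model. For general features these fields are not noise. With $X^\circ$ uniform on $\{\sqrt p\,e_1,\dots,\sqrt p\,e_p\}$ and $\beta=\pi/4$, we have $\Sigma=I$, yet the degree-two field has correlation about $1/4$ within each cluster.

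(3) The closest earlier result we know is that of Camilli, Tieplova, Bergamin and Barbier [8], which proves a conjecture of [7]. For isotropic Gaussian inputs, they show that a deep network with Gaussian weights and smooth odd activations has the same limiting mutual information and Bayes error as a generalized linear model. Theorem 1 requires neither an architecture nor Gaussian inputs, and it couples the two datasets. Unlike [8], we do not compute the Bayes error.

(4) The proof splits the target into nearly Gaussian polynomials, an idea of Kane [9] and of De and Servedio [10]. It then uses Stein's method for eigenfunctions [11–13] in dimension proportional to $n$. The field models resemble Kallenberg's representations of rotatable arrays [14]. Case (b) also needs a bound on averages of rotations, Lemma 4. The related spectral bound in [15] applies to subsets of $SO(p)$ of measure at least $e^{-cp}$ for small $c$. We need, and prove, a high-degree bound that is useful for arbitrarily large $c$.

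## 3 Risk optimality in high dimensions

Let $Y_i\sim Q_{\eta(UX_i)}$, independently given $U$ and the features. Here $(Q_\theta)_{\theta\in\Theta}$ is a known family of laws on $\mathbb R$, and $\eta$ takes values in $\Theta\subseteq\mathbb R^d$. We assume that for every $\varepsilon>0$ there are a family $(Q^\varepsilon_{\theta'})_{\theta'\in\mathbb R^d}$ and a constant $C_\varepsilon$ such that
$$\mathrm{KL}(Q_\theta\,\|\,Q^\varepsilon_{\theta'})\leqslant\varepsilon+C_\varepsilon|\theta-\theta'|^2\qquad(\theta\in\Theta,\ \theta'\in\mathbb R^d).\tag{1}$$
There are two main examples.

- *Classification.* Here $\theta$ is any vector of $d$ class probabilities. Project $\theta'$ on the simplex, mix in the uniform law with weight $s$, and bound KL by $\chi^2$. This gives $2ds+(2d/s)|\theta-\theta'|^2$.
- *Regression with unknown, heteroscedastic Gaussian noise.* Here $Q_\theta=N(\theta_1,\theta_2^2)$ with $\theta_2\geqslant s_0>0$. Projecting $\theta'$ on $\Theta$ gives $2|\theta-\theta'|^2/s_0^2$.

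Write $\mathcal D_t$ for the first $t$ observations. The conditional risk $R(\widehat f)$ is the expected loss on a fresh observation, given $U$ and the fitted predictor. We allow two kinds of loss:

- losses in $[0,1]$ that are continuous in a prediction ranging over a compact set, such as the zero-one loss;
- squared loss, when $\mathbb E[Y^4]$ is uniformly bounded, as it is in the regression example.

The procedure has two steps. First, put prior weight $2^{-j-l}$ on the model $Y_i\sim Q^{1/l}_{g(Z_i)}$, where $g$ and $Z$ come from $\mathcal M_j$. Let $\widehat q_t(\cdot\mid x)$ be the posterior predictive law given $\mathcal D_t$, and let $h_t(x)$ minimize the expected loss under it. Second, hold out the last $n_{\rm te}:=\lceil\sqrt n\rceil$ observations. Let $\widehat f^{\rm opt}$ be the predictor with the smallest average hold-out loss among $h_t$, $t\leqslant n-n_{\rm te}$.

For squared loss, let $[y]_M$ be $y$ clipped to $[-M,M]$, and put $\ell_M(y,z):=([y]_M-z)^2$. Form the candidates $h_t$ for each of the losses $\ell_1,\dots,\ell_{\lceil\log n\rceil}$, and validate them all with the last one.

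The procedure does not use $P_X$, $\eta$, $\alpha$, $B$, $(\delta_K)$ or $\beta$.

**Theorem 2.** *Assume (1) and either kind of loss above. For every $\tau\in(0,1)$,*
$$\sup\ \mathbb E\Big[\Big(R\big(\widehat f^{\rm opt}(\cdot;\mathcal D_n)\big)-\min_{k\leqslant(1-\tau)n}R\big(\widetilde f(\cdot;\mathcal D_k)\big)\Big)_+\Big]\longrightarrow0\qquad\text{as }n\to\infty.$$
*The expectation includes $U$. The supremum is over all admissible $(p,n,P_X,\eta)$ with the given $n$, and over all possibly randomized procedures $\widetilde f$. These may depend on $P_X$ and $\eta$, but depend on $U$ only through the data.*

**Remarks:** (1) By a diagonal argument, $\tau$ may tend to zero slowly. Suppose that $p/n\to\gamma$ along admissible problems, and that $\widetilde f$ has a deterministic risk profile in the sense of [1]. Then
$$R(\widehat f^{\rm opt})\leqslant\inf_{\zeta\geqslant\gamma}R^{\rm det}(\zeta;\widetilde f)+o_p(1).$$
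In [1] this bound is attained by a procedure built from $\widetilde f$. Here the same procedure attains it for every $\widetilde f$, including all bagged and boosted variants. Theorem 2 itself needs no profile to exist.

(2) Taking $\widetilde f=\widehat f^{\rm opt}$ shows that the conditional risk of $\widehat f^{\rm opt}$ is asymptotically monotone along the data sequence.

(3) Some restriction on competitors is unavoidable, since one that knows $U$ can output the Bayes rule. Random orientation excludes targets chosen to be sparse or aligned with $\Sigma$. If $P_X$ is uniform and $\widetilde f$ is deterministic and rotation-equivariant, the conclusion holds at every fixed $U$, because $\widehat f^{\rm opt}$ is also equivariant. See [16] for lower bounds on equivariant learning.

(4) The passage from a mixture's total KL divergence to prediction risk is classical [17]. Competing with an oracle that knows the truth up to a symmetry is in the spirit of [18]. What is new is that the oracle's knowledge of an arbitrary function of $p$ variables is worth only $o(n)$ nats.

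In case (b), the restriction $n\leqslant\alpha p_{\rm eff}$ is necessary up to logarithmic factors.

**Proposition 3.** *Let $P_X$ be uniform and $n=\lceil p\log^3p\rceil$, with noiseless binary labels and zero-one loss. For every procedure $\widehat f$ there are targets $\eta$ and procedures $\widetilde f$ such that, as $p\to\infty$,*
$$\mathbb E R\big(\widehat f(\cdot;\mathcal D_n)\big)\geqslant\tfrac12-o(1)\qquad\text{and}\qquad\mathbb E R\big(\widetilde f(\cdot;\mathcal D_{\lfloor n/2\rfloor})\big)\to0.$$

## 4 Proofs

We use standard facts on Wiener chaos [12], spherical harmonics [19] and representations of $SO(p)$ [20].

An element of $H_k$ is the restriction of a polynomial $P(z)=\langle A,z^{\otimes k}\rangle/\sqrt{k!}$, where $A$ is a symmetric traceless tensor. Under the standard Gaussian measure, $P$ lies in the $k$th chaos and has norm $\|A\|$. By homogeneity, fixed moments of such polynomials under the Gaussian and spherical measures agree up to factors $1+o(1)$. Gaussian hypercontractivity therefore bounds all their fixed $L^q(S)$ norms by constant multiples of their $L^2(S)$ norms.

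Put $\Omega_{uv}:=e_ue_v^\top-e_ve_u^\top$. In any representation, the Casimir operator $\mathcal C$ is minus the sum, over $u<v$, of the squared actions of the $\Omega_{uv}$. It equals $k(k+p-2)$ on $H_k$. On the irreducible representation with highest weight $\lambda$, it equals $\sum_i\lambda_i(\lambda_i+p-2i)$.

### 4.1 Proof of Theorem 1 under (a)

Suppose the theorem fails for some $\varepsilon$. Then for each $J$ there are $p_J\geqslant J$ and a target $\eta_J$ for which none of the first $J$ models works. In this subsection, limits are taken along a nonprincipal ultrafilter on the indices $J$. We find one model whose error is below $\varepsilon$ in the limit, uniformly over admissible $n$ and $P_X$. This is a contradiction.

**Step 1: Decomposition.** Let $\mathcal H_k$ be the Hilbert space of bounded sequences of degree-$k$ harmonics, modulo null sequences, with the limiting inner product. By hypercontractivity, pointwise multiplication is well defined and continuous on elements of bounded degree.

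For $k\geqslant1$, call $P\in\mathcal H_k$ *primitive* if it is orthogonal to every product $P'P''$ with $P'\in\mathcal H_s$, $P''\in\mathcal H_{k-s}$ and $0<s<k$. The primitives and the degree-$k$ components of these products span a dense subspace of $\mathcal H_k$. Each product differs from its degree-$k$ component by terms of lower degree. By induction on $k$, every element of $\mathcal H_k$ is therefore a limit of polynomials in primitives, each of degree at most $k$ as a function of $z$.

Choose $K$ with $\delta_K$ small, and apply this to the coordinates of $\eta^{\leqslant K}$. After Gram–Schmidt within each degree, we obtain orthonormal primitives $P_1,\dots,P_m$, of degrees $k_1,\dots,k_m$, and a fixed polynomial $g$ with
$$\lim\|\eta-g(P_1,\dots,P_m)\|<\varepsilon/2.\tag{2}$$
All moments of the $P_a$ are bounded. We may thus multiply $g$ by a smooth cutoff and assume that it is bounded and Lipschitz, keeping (2).

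Let $A_a$ be the tensor of $P_a$, and write $k=k_a$. For $0<s<k$, view $A_a$ as a $p^s\times p^{k-s}$ matrix. Its operator norm is the maximum of $\langle A_a,A'\otimes A''\rangle$ over unit tensors. These may be taken symmetric and traceless, because $A_a$ is. For the corresponding harmonics, the Gaussian expectation of $P_aP'P''$ is $\binom ks^{1/2}\langle A_a,A'\otimes A''\rangle$. Primitivity therefore implies that all these operator norms tend to zero.

**Step 2: Gradients.** Let $\xi,\xi'$ be standard Gaussian vectors with cross-covariance $tI$. The product formula for multiple Wiener integrals expands $\langle\nabla P_a(\xi),\nabla P_b(\xi')\rangle$ into terms indexed by $s=1,\dots,\min(k_a,k_b)$. The $s$th term has $L^2$ norm at most a constant times $\|A_a\otimes_sA_b\|$, where $\otimes_s$ contracts $s$ indices.

By Step 1, this contraction tends to zero unless $s=k_a=k_b$. In that case the term is the constant $k_at^{k_a-1}\langle A_a,A_b\rangle$. Thus, uniformly in $t\in[-1,1]$,
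$$\big\|\langle\nabla P_a(\xi),\nabla P_b(\xi')\rangle-\mathbf 1_{a=b}\,k_at^{k_a-1}\big\|_{L^2}\to0.\tag{3}$$

The same holds for a uniformly random pair $z,z'\in S$ with $\langle z,z'\rangle=pt$. To see this, let $\Phi$ be a polynomial that is homogeneous of fixed degrees $u$ and $v$ in its two arguments. Its rotational average is a polynomial in the inner products, so $\phi(t):=\mathbb E\Phi(z,z')$ is a polynomial of bounded degree. Moreover,
$$\mathbb E\Phi(\xi,\xi')=\mathbb E\big[(|\xi|/\sqrt p)^u(|\xi'|/\sqrt p)^v\phi(\hat t)\big],$$
where $\hat t$ is the cosine between $\xi$ and $\xi'$. The two normalized radii and $\hat t$ converge to $1$, $1$ and $t$ in every $L^q$, uniformly in $t$. Since $\sup|\phi'|\leqslant C\sup|\phi|$, the two expectations differ by $o(1)\sup|\phi|$. If the Gaussian expectation is bounded uniformly in $t$, they therefore differ by $o(1)$. Apply this to the inner product in (3) and to its square.

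Also, $\langle z',\nabla P_a(z)\rangle$ is bounded in $L^4$. Indeed, write $z'=tz+\sqrt{1-t^2}\,w$ with $w$ uniform on $S\cap z^\perp$. Then $\langle z,\nabla P_a\rangle=k_aP_a$ and $\mathbb E\langle w,\nabla P_a\rangle^4\leqslant C\,\mathbb E|\nabla P_a|^4$. The last quantity is bounded by the spherical form of (3) at $t=1$.

**Step 3: Joint Gaussian approximation.** Fix the features and put $z_i:=UX_i$. Define $F\in\mathbb R^{nm}$ by $F_{ia}:=P_a(z_i)$. Each coordinate is an eigenfunction of $\mathcal C$ on $SO(p)$. Integration by parts along the flows $U\mapsto e^{s\Omega_{uv}}U$ gives, for smooth $\psi$,
$$\mathbb E[F_{ia}\psi(F)]=\sum_{j,b}\mathbb E[\Gamma_{ia,jb}\,\partial_{jb}\psi(F)],$$
where
$$\Gamma_{ia,jb}=\frac{pG_{ij}\langle\nabla P_a(z_i),\nabla P_b(z_j)\rangle-\langle z_j,\nabla P_a(z_i)\rangle\langle z_i,\nabla P_b(z_j)\rangle}{k_a(k_a+p-2)}.$$
Let $Z$ be the field vector with these degrees, independent of $F$. Its covariance is $C_{ia,jb}=\mathbf 1_{a=b}G_{ij}^{k_a}$. By Step 2, each entry of $\Gamma-C$ has $L^2$ norm at most $o(1)|G_{ij}|+O(1/p)$. Since $G$ has trace $n$ and rank at most $p$, we have $\|G\|_F^2\geqslant n^2/p$. Hence, uniformly over all designs,
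$$\mathbb E\|\Gamma-C\|_F\leqslant o(1)\|G\|_F.\tag{4}$$

Let $\varphi:\mathbb R^{nm}\to\mathbb R$ be 1-Lipschitz. Put $\varphi_\sigma:=\mathbb E\varphi(\cdot+\sigma\xi)$, with $\xi$ standard Gaussian in $\mathbb R^{nm}$. Then $|\varphi-\varphi_\sigma|\leqslant\sigma\sqrt{nm}$. Also $\nabla^2\varphi_\sigma=\sigma^{-1}\mathbb E[\nabla\varphi(\cdot+\sigma\xi)\xi^\top]$. Bessel's inequality, applied to each row, gives $\|\nabla^2\varphi_\sigma\|_F\leqslant1/\sigma$.

For $F_s:=\sqrt sF+\sqrt{1-s}Z$, integration by parts in $F$ and in $Z$ yields
$$\frac{d}{ds}\mathbb E\varphi_\sigma(F_s)=\tfrac12\mathbb E\langle\Gamma-C,\nabla^2\varphi_\sigma(F_s)\rangle.$$
By (4) and Kantorovich duality, $F$ and $Z$ can be coupled so that
$$\mathbb E|F-Z|\leqslant2\sigma\sqrt{nm}+o(1)\|G\|_F/\sigma.$$

Now average over the features, using
$$\mathbb E\|G\|_F^2=n+n(n-1)/p_{\rm eff}\leqslant(1+\alpha)n.$$
Letting $\sigma\to0$ slowly gives $\mathbb E|F-Z|/\sqrt n\to0$, uniformly over admissible $n$ and $P_X$. Consequently,
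$$\frac1n\mathbb E\sum_i|g(F_i)-g(Z_i)|^2\leqslant2\|g\|_\infty\operatorname{Lip}(g)\frac{\mathbb E|F-Z|}{\sqrt n}\to0.$$
Combine this with (2), and replace $g$ by an enumerated link within $\varepsilon/4$ in Gaussian $L^2$. The limiting error is below $\varepsilon$, as required. ∎

### 4.2 Averages of rotations suppress high degrees

Let $\mu$ be the Haar measure on $SO(p)$. For a probability measure $\nu$ on $SO(p)$, put $T_\nu f(x):=\int f(Ux)\,d\nu(U)$.

**Lemma 4.** *There is an absolute constant $K_0$ such that, for integers $k\geqslant K\geqslant K_0$ and $p\geqslant2K$,*
$$\|T_\nu\|_{H_k\to H_k}\leqslant6K^{-1/16}+\frac{40(\mathrm{KL}(\nu\|\mu)+1)}{p\log K}.$$

*Proof.* Fix unit symmetric traceless $k$-tensors $A$ and $A'$. Put $F(U):=\langle U^{\otimes k}A,A'\rangle$ and $\omega:=3K^{-1/16}$. It suffices to prove
$$\mu(|F|\geqslant2\omega)\leqslant K^{-p/40}.\tag{5}$$
Indeed, the entropy inequality $\nu(E)\leqslant(\mathrm{KL}(\nu\|\mu)+\log2)/\log(1/\mu(E))$ then bounds $\int F\,d\nu$, and hence every matrix coefficient of $T_\nu$. To prove (5), we show that a tensor power of $A$ lies almost entirely in representations of large dimension.

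**Step 1: Most infinitesimal rotations move $A$ slowly.** For a matrix $M$, let $L(M)$ be the sum of its actions on the tensor factors. Then $L$ preserves transposes and commutators. For a symmetric $k$-tensor $V$, let $\rho_V\succeq0$ be the $p\times p$ matrix obtained by contracting $V$ with itself over $k-1$ indices. It has trace $\|V\|^2$, and
$$\langle V,L(M)V\rangle=k\operatorname{tr}(\rho_VM),\qquad\|L(M)V\|^2\leqslant k^2\operatorname{tr}(\rho_VM^\top M).\tag{6}$$

Choose coordinates that diagonalize $\rho_A$ in decreasing order. Let $\Pi$ project on the coordinates after the $K$th, so that $\Pi\rho_A\Pi\preceq I/K$. Split $\mathcal C=\mathcal C_0+\mathcal C_1$, where $\mathcal C_0$ contains the terms with $u<v\leqslant K$.

Under $SO(K)$, the highest weights in the $k$th tensor power satisfy $\sum_i|\lambda_i|\leqslant k$. Hence $\mathcal C_0\preceq k(k+K-2)$ there, and $\mathcal C_1\succeq kp/2$ on $H_k$.

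Put $A_s:=e^{-s\mathcal C_1}A=e^{-sk(k+p-2)}e^{s\mathcal C_0}A$. For $y$ in the range of $\Pi$, the positive semidefinite operator $L(yy^\top)$ commutes with $\mathcal C_0$. By (6),
$$\|A_s\|^2\leqslant e^{-skp},\qquad\Pi\rho_{A_s}\Pi\preceq e^{-skp}I/K.$$

Let $\Omega$ be a combination of the $\Omega_{uv}$ with $u<v$ and $v>K$, whose coefficient vector has norm one. Then $\|\Omega\|_F^2=2$ and $\|\Omega\|_{\rm op}\leqslant1$. Write $\Omega=\Omega\Pi+N$, where $N=\Pi\Omega(I-\Pi)$.

Both $\Omega\Pi$ and $N^\top$ have the form $M\Pi$ with $\|M\|_F^2\leqslant2$. By (6), the squared norms of $L(\Omega\Pi)A_s$ and $L(N^\top)A_s$ are at most $2k^2e^{-skp}/K$. Also, since $k\geqslant K$,
$$\|L(N)A_s\|^2=\|L(N^\top)A_s\|^2+\langle A_s,L(N^\top N-NN^\top)A_s\rangle\leqslant3k^2e^{-skp}/K.$$
Therefore
$$\|L(\Omega)A_s\|^2\leqslant10k^2e^{-skp}/K.\tag{7}$$

**Step 2: A diffusion in these directions.** Let $U_0=I$ and $dU_s=\sqrt2\sum_{u<v,\,v>K}U_s\Omega_{uv}\circ dW_{uv}$, with independent Brownian motions $W_{uv}$. In every tensor power, the mean action of $U_t$ is $e^{-t\mathcal C_1}$.

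By Itô's formula, $s\mapsto\langle U_s^{\otimes k}A_{t-s},A\rangle$ is a continuous martingale on $[0,t]$. Its initial value is at most $e^{-tkp/2}$ in absolute value. By (7), its quadratic variation is at most $20k/(Kp)$. Thus, for even $q$,
$$\big\|\langle U_t^{\otimes k}A,A\rangle\big\|_{L^q}\leqslant e^{-tkp/2}+\sqrt{20qk/(Kp)}.\tag{8}$$

Suppose first that $k\leqslant\sqrt Kp$. Take $t=(\log K)/(2kp)$ and $q=2\lceil\sqrt Kp/(2k)\rceil$, so that $\sqrt K\leqslant qk/p\leqslant3\sqrt K$. The right side of (8) is then at most $9K^{-1/4}$.

Put $\Phi:=A^{\otimes q}$. Since $\mathcal C$ commutes with $\mathcal C_1$ and dominates it,
$$\langle\Phi,e^{-t\mathcal C}\Phi\rangle\leqslant\langle\Phi,e^{-t\mathcal C_1}\Phi\rangle=\mathbb E\langle U_t^{\otimes k}A,A\rangle^q\leqslant(9K^{-1/4})^q.$$
Let $\Phi_0$ be the component of $\Phi$ on which $\mathcal C\leqslant\sqrt Kp^2/4$. Then
$$\|\Phi_0\|^2\leqslant K^{q/8}(9K^{-1/4})^q=\omega^{2q}.$$
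If instead $k>\sqrt Kp$, take $q=1$, so that $\Phi_0=0$. In both cases $q\leqslant3p/\sqrt K$.

**Step 3: Dimensions.** Consider Weyl's dimension formula for a highest weight $\lambda$, and put $|\lambda|:=\sum_i|\lambda_i|$. Every factor in the formula is at least one. For each $i<j\leqslant\lfloor p/2\rfloor$, one of the roots $e_i\pm e_j$ contributes at least $1+\lambda_i/p$. Keeping the first half of the indices $i$ shows that the dimension is at least $(1+|\lambda|/(2p))^{\lfloor p/4\rfloor}$.

The Casimir eigenvalue is at most $|\lambda|(|\lambda|+p)\leqslant p^2(1+|\lambda|/(2p))^4$. Hence every irreducible representation occurring in $\Phi-\Phi_0$ has dimension at least
$$D:=(\sqrt K/4)^{\lfloor p/4\rfloor/4}.$$
By Schur orthogonality, $F_1(U):=\langle U^{\otimes kq}(\Phi-\Phi_0),A'^{\otimes q}\rangle$ satisfies $\int F_1^2\,d\mu\leqslant1/D$. Since $|F|^q\leqslant\omega^q+|F_1|$, Markov's inequality gives
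$$\mu(|F|\geqslant2\omega)\leqslant\omega^{-2q}/D\leqslant K^{3p/(8\sqrt K)}/D.$$
For large $K$ this is at most $K^{-p/40}$, which proves (5). ∎

### 4.3 Proof of Theorem 1 under (b)

We quantize the target, show that smoothing the quantized target barely changes the law of the sample, and then apply case (a).

Let $\mathcal A_t$ average a function over the points whose cosine with its argument is $t$. By Laplace's formula, it acts on $H_k$ as the scalar
$$c_k(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,V\big)^k,$$
where $V$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. Hence $c_k(t)\to t^k$ for fixed $k$ as $p\to\infty$. Also $c_k(t)\to0$ as $\min(k,p)\to\infty$, locally uniformly in $t\in(-1,1)$.

**Step 1: Quantization.** By the fourth-moment bound, there are points $v_1,\dots,v_r$, depending only on $\varepsilon$, $B$ and $d$, and a map $a:S\to\{1,\dots,r\}$ with $\|\eta-v_a\|\leqslant\varepsilon/3$. Let $f:=e_a$ be the indicator vector of $a$. For $t\in(0,1)$ to be chosen, put $\bar f:=\mathcal A_tf$ and $h:=f-\bar f$. Then $\bar f$ takes values in the simplex, and $|h|\leqslant\sqrt2$.

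**Step 2: The residual is unpredictable.** Let $D$ be any random variable with mutual information $I(U;D)\leqslant\alpha p\log r$. Let $X$ satisfy (b), with $(X^\circ,W)$ independent of $(U,D)$. We claim that for each $\varepsilon'>0$ there is $t$ such that, for all large $p$,
$$\mathbb E\big|\mathbb E[h(UX)\mid D,X]\big|\leqslant\varepsilon',\tag{9}$$
uniformly in $f$, $D$ and the law of $X^\circ$.

Condition on $X^\circ=x$, and put $z:=Ux$. Write $U=O_zO$, where $O_z$ is a measurable choice of rotation taking $x$ to $z$. Then $O$ is Haar distributed on the stabilizer of $x$, a copy of $SO(p-1)$, and is independent of $z$. On $S\cap x^\perp$, define
$$h_z(w):=h(z\cos\beta+O_zw\sin\beta).$$
Then $h(UX)=h_z(OW)$.

The conditional law of $O$ given $(D,z)$ has expected KL divergence $I(O;D\mid z)\leqslant I(U;D)$ from Haar measure. Condition also on $z$, use Jensen's inequality, and apply Lemma 4 in dimension $p-1$. The left side of (9) is then at most
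$$\big(\mathbb E\|h_z^{<K}\|^2\big)^{1/2}+\sqrt2\Big(6K^{-1/16}+\frac{40(\alpha p\log r+1)}{(p-1)\log K}\Big).\tag{10}$$
Fix $K$ so that the second term is below $\varepsilon'/2$.

The quadratic form $h\mapsto\mathbb E\|h_z^{<K}\|^2$ is rotation-invariant and at most $\|h\|^2$. By Schur's lemma it is diagonal in the degrees, with multipliers $\mu_k\in[0,1]$.

For large $p$ we have $\|h_z^{<K}\|^2\leqslant4^K\|\mathcal A_{1/2}h_z\|^2$, where the averaging is on $S\cap x^\perp$. Expanding the square writes $\mathbb E\|\mathcal A_{1/2}h_z\|^2$ as $\mathbb E\langle h(y),h(y')\rangle$ for a rotation-invariant pair $y,y'\in S$. Their cosine $\hat t$ converges in probability to $\cos^2\beta+\frac14\sin^2\beta<1$. Therefore
$$\mu_k\leqslant4^K\,\mathbb E\,c_k(\hat t)\to0\qquad\text{as }\min(k,p)\to\infty.$$
Since $\|f\|=1$, for any $k_0$,
$$\mathbb E\|h_z^{<K}\|^2\leqslant\max_{k\leqslant k_0}(1-c_k(t))^2+4\sup_{k>k_0}\mu_k.$$
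Choose $k_0$ large, then $t$ close to one, and then $p$ large. This makes the first term of (10) at most $\varepsilon'/2$, and proves (9).

**Step 3: Replacing the labels.** Compare $a_i:=a(UX_i)$ with conditionally independent labels $\bar a_i\sim\bar f(UX_i)$. Let $\Psi$ be a function of the features and labels that is 1-Lipschitz in the labels for Hamming distance. Replace $a_i$ by $\bar a_i$ one index at a time.

At index $i$, let $D$ consist of all the other features and their current labels. Then $I(U;D)\leqslant n\log r\leqslant\alpha p\log r$. The coordinates of $h$ sum to zero, so the change in $\mathbb E\Psi$ has the form $\mathbb E\langle h(UX_i),\psi(D,X_i)\rangle$ with $|\psi|\leqslant\sqrt r$. By (9), this is at most $\sqrt r\varepsilon'$ in absolute value.

Kantorovich duality, applied given the features, now couples the two label vectors so that the expected fraction of disagreements is at most $\sqrt r\varepsilon'$.

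**Step 4: Applying case (a).** The function $\bar f$ satisfies (a) with $\delta_K=\sup_{k,p\geqslant K}|c_k(t)|$. By Section 4.1, for large $p$ it is within $\varepsilon'$ of one of finitely many field models. Projecting that model's link $g$ on the simplex does not increase the error.

Labels $a_i'\sim g(Z_i)$ can then be coupled to the $\bar a_i$ with expected disagreement fraction at most $\sqrt r\varepsilon'$. Gluing the two couplings gives
$$\frac1n\mathbb E\sum_i|v_{a_i}-v_{a_i'}|^2\leqslant2\sqrt r\,\varepsilon'\max_{l,l'}|v_l-v_{l'}|^2.$$
We choose $\varepsilon'$ so that this is at most $(\varepsilon/3)^2$.

By the quantile transform, $v_{a_i'}$ can be realized as a bounded measurable function of $Z_i$ and one extra field of degree $\infty$. Approximate this function within $\varepsilon/3$ by an enumerated link. Only finitely many models arise, and the choice does not depend on $n$ or $P_X$. The three errors sum to at most $\varepsilon$. ∎

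### 4.4 Proof of Theorem 2

Let $q_t(\cdot\mid x)$ be the true predictive law given $\mathcal D_t$, with $\eta$ known and $U$ Haar distributed. Put
$$\kappa_t:=\mathbb E\,\mathrm{KL}\big(q_t(\cdot\mid X_{t+1})\,\|\,\widehat q_t(\cdot\mid X_{t+1})\big).$$
By the chain rule, $\sum_{t<n}\kappa_t$ is the expected KL divergence, given the features, from the true law of the $n$ labels to their law under the mixture.

The mixture dominates $2^{-j-l}$ times its $(j,l)$ component. Apply convexity of KL to an optimal coupling of the target values and the model values, and then use (1). This gives
$$\frac1n\sum_{t<n}\kappa_t\leqslant\frac{(j+l)\log2}{n}+\frac1l+C_{1/l}\,\mathcal W(\eta,\mathcal M_j)^2.$$
Admissibility implies $p\geqslant n/\alpha$. Choose $l$ large, then $\varepsilon$ small in Theorem 1, and then $n$ large. It follows that, uniformly over admissible problems,
$$\sum_{t<n}\kappa_t=o(n).\tag{11}$$

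**Losses in $[0,1]$.** Let $b_t$ be the smallest expected risk of any procedure that uses $\mathcal D_t$ and knows $(P_X,\eta)$. It is non-increasing in $t$, and is attained by minimizing the expected loss under $q_t$. By Pinsker's inequality,
$$\mathbb ER(h_t)\leqslant b_t+\sqrt{2\kappa_t}.$$

By Hoeffding's maximal inequality, selecting among at most $n+2$ predictors with $n_{\rm te}$ fresh observations exceeds their smallest conditional risk, in expectation, by at most
$$e_n:=\sqrt{2\log(2n+4)/n_{\rm te}}.$$

Put $R_*:=\min_{k\leqslant(1-\tau)n}R(\widetilde f(\cdot;\mathcal D_k))$, and take an integer $t\in[(1-\tau)n,\,n-n_{\rm te}]$. Consider selecting among $h_t$ and the fits of $\widetilde f$ in this minimum, using the next $n_{\rm te}$ observations. This is itself a procedure based on $\mathcal D_{t+n_{\rm te}}$, so
$$b_{t+n_{\rm te}}\leqslant\mathbb E\min\{R(h_t),R_*\}+e_n.$$
Subtracting from the bound on $\mathbb ER(h_t)$ gives
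$$\mathbb E(R(h_t)-R_*)_+\leqslant b_t-b_{t+n_{\rm te}}+\sqrt{2\kappa_t}+e_n.\tag{12}$$

Average (12) over the allowed $t$, of which there are at least $\tau n/2$ for large $n$. The differences $b_t-b_{t+n_{\rm te}}$ sum to at most $n_{\rm te}$. The average of $\sqrt{2\kappa_t}$ tends to zero by (11). So the average of the left side tends to zero.

For each such $t$, the hold-out step defining $\widehat f^{\rm opt}$ gives
$$\mathbb E(R(\widehat f^{\rm opt})-R_*)_+\leqslant e_n+\mathbb E(R(h_t)-R_*)_+.$$
This proves the claim for bounded losses.

**Squared loss.** Let $R_M$ be the risk under $\ell_M$. Clipping is a contraction, so $R_M([f]_M)\leqslant R(f)$ for every $f$. If $|f|\leqslant M$, then
$$0\leqslant R(f)-R_M(f)\leqslant3\,\mathbb E[Y^2\mathbf 1_{|Y|>M}\mid U].$$
The right side has mean at most $3\mathbb E[Y^4]/M^2$.

Validation with $\ell_{\lceil\log n\rceil}$ costs $O(\log^{5/2}n/\sqrt{n_{\rm te}})=o(1)$. Thus $R(\widehat f^{\rm opt})$ is within $o(1)$, in mean, of the smallest candidate risk. For fixed $M$, apply (12) to the loss $\ell_M/(4M^2)$ and the competitor $[\widetilde f]_M$. The supremum in the theorem then has limit superior $O(M^{-2})$. Let $M\to\infty$. ∎

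### 4.5 Proof of Proposition 3

Let $r=\lceil2\log_2p\rceil$. Let the label be $w(\operatorname{sign}(Ux)_1,\dots,\operatorname{sign}(Ux)_r)$ for a table $w:\{\pm1\}^r\to\{0,1\}$.

Draw $w$ uniformly at random. The sign pattern of a test point is absent from the sample with probability at least $1-n2^{-r}=1-o(1)$. On that event its label is a fair coin, even given $U$ and the data. So some fixed $w$ gives $\mathbb ER(\widehat f)\geqslant1/2-o(1)$.

Let $\widetilde f$ know this $w$ and return the classifier of any rotation consistent with its $k=\lfloor n/2\rfloor$ observations. These classifiers are fixed functions of $r$ homogeneous halfspaces, so they realize at most $(2k+1)^{pr}$ patterns on $2k$ points. The standard bound for consistent classifiers [21] gives expected error $O(pr\log k/k)=O(1/\log p)$. ∎
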